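# Sharp Thresholds for Cascading Matrix Completion under Burst Erasures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Information cascading matrix completion (ICMC) fills in a low-rank matrix one row or column at a time. Experiments on synchrophasor data suggest that it benefits from correlated erasures, but its known guarantee of about $n^{2-1/(r+1)}$ observed entries does not improve with correlation. We determine how much correlation helps, for non-degenerate $n\times n$ matrices of fixed rank $r\ge2$ under stationary erasure bursts with a common rate and length $\tau$. For fixed $\tau\ge3$, the threshold is $n^{1+r/(r+\tau)+o(1)}$ entries. For $3\le\tau=O(\log n)$ and $(r,\tau)\ne(2,3)$, we show that the threshold is sharp and find its constant. The lower bounds hold for every initialization. Above a critical burst length $\theta_r\log n$ in this range, with high probability ICMC succeeds whenever any method can. For rank two the critical length is $\log_2n$. We also find the threshold exponent for erasures that affect a fixed number of channels at once.**

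***Index Terms*—matrix completion, correlated erasures, bootstrap percolation, sharp threshold, phasor measurement unit.**

## I. Introduction

Phasor measurement units (PMUs) lose data in bursts, and often in several channels at once. Gao, Wang, Ghiocel, Chow, Fardanesh and Stefopoulos [1] modeled both effects and recovered the missing data with the ICMC algorithm of Meka, Jain and Dhillon [2]. For an $n\times n$ matrix of rank $r$ and bursts of length $\tau$, they proved that $O(n^{2-1/(r+1)}(\tau r\log n)^{1/(r+1)})$ observed entries suffice. This bound grows with $\tau$. Yet in their experiments, at a fixed erasure rate, the error of ICMC *fell* as the correlation increased. We ask how much correlation can help, and whether enough of it makes this greedy algorithm optimal.

With independent erasures, ICMC is far from optimal. Nuclear norm minimization [3] recovers incoherent matrices of fixed rank from $O(n\log n)$ entries [4], and about $n\log n$ entries determine a generic matrix [5]. ICMC needs no incoherence, but it is an instance of $r$-neighbor bootstrap percolation [6]. On the Erdős–Rényi graph, $r$ vertices can infect all others only from edge density $n^{-1/r+o(1)}$ onward. Feige, Krivelevich and Reichman [7] found the order of this threshold, and Angel and Kolesnik [8] found its constant. Turova and Vallier [9] added a ring of local edges and showed, for $r=2$, that the critical scaling of a random initial set is unchanged. We know of no lower bound for ICMC under the models of [1].

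We prove three results, for fixed $r\ge2$ and identically distributed, stationary channels.

1. We determine the threshold exponent for every fixed $\tau$. For $3\le\tau=O(\log n)$ and $(r,\tau)\neq(2,3)$, we also determine the leading constant. Unlike the ring in [9], bursts change the exponent.
2. When $\tau\sim\theta\log n$, we find the critical $\theta$ above which ICMC succeeds as soon as every column has $r$ observations. This condition is necessary for any method.
3. When PMUs with a fixed number $d$ of channels fail as units, the threshold falls with $d$ to $n^{3/2-1/(2r)+o(1)}$ entries and then stops falling.

Section II gives the model. Section III proves conditions for a cascade to stop or to spread. Section IV derives the thresholds, and Section V concludes.

## II. Cascading Completion with Burst Erasures

### A. The algorithm

Fix $r\ge2$. Let $M=XY^T\in\mathbb C^{n\times n}$, where $X$ and $Y$ have $r$ columns. Rows of $M$ are sampling instants and columns are channels. As in [1], [2], $M$ is *non-degenerate*: any $r$ rows of $X$, and any $r$ rows of $Y$, are linearly independent.

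ICMC picks a *seed* of $r$ rows or $r$ columns of $M$, sets the corresponding factor rows to the identity, and calls the seed *infected*. A column with $r$ observed entries in infected rows becomes infected, because its factor row solves an invertible linear system. Rows become infected in the same way. ICMC recovers $M$ exactly when everything is infected. If a column has fewer than $r$ observed entries, its factor row can be perturbed without changing them, so no method can recover $M$.

We write *whp* for "with probability tending to one as $n\to\infty$." Logarithms are natural. We use Chernoff bounds and Harris's inequality [10]: under a product measure, two decreasing events are positively correlated, and an increasing and a decreasing event are negatively correlated.

### B. Temporal correlation

Each *cell* $(t,j)$, with $t\in\mathbb Z$ and $1\le j\le n$, is independently *clear* with probability $p$. Entry $(t,j)$ is observed if and only if the cells $(t-\tau+1,j),\dots,(t,j)$ are all clear. This is the model of [1, Sec. III-A] with common $p$ and $\tau$, in stationary form. A burst may begin before the first row, as it can when the block is cut from a stream. Put
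$$\pi=p^\tau,\qquad \lambda=np^{\tau+r}.$$
The expected number of observed entries is $n^2\pi$.

Any $k$ consecutive entries of a column are all observed with probability $p^{\tau+k-1}$. Split a set of entries of one column into *runs* by cutting at every gap of at least $\tau$. Then $m$ entries in $s$ runs involve at least $m+s(\tau-1)$ cells. If a run is observed, so is the whole interval it spans.

The following is a version of the classical longest-run estimate [11].

**Lemma 1.** *Let $\tau=O(\log n)$, $\pi=n^{-1+o(1)}$ and $n\pi\to\infty$, and fix $\gamma>0$. Then $p$ is bounded away from $1$. A column is entirely erased with probability at least $e^{-(1+o(1))n\pi(1-p)}$. In any given set of all but $n^{1-\gamma}$ rows, it has fewer than $r$ observed entries with probability at most $e^{-(1-o(1))n\pi(1-p)}$.*

*Proof:* The first claim follows from $p=\pi^{1/\tau}$. The event that entry $t$ is observed and entry $t-1$ is not has probability $\pi(1-p)$. Any two such events are disjoint or independent. By inclusion–exclusion, an interval of $L=\lceil\log^2n\rceil$ rows contains an observed entry with probability $(1+o(1))L\pi(1-p)$.

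Covering the column by $\lceil n/L\rceil$ intervals and applying Harris's inequality gives the second claim. The given set contains $(1-o(1))n/L$ intervals at mutual distance at least $\tau$. These are independent, so a binomial tail bound gives the third. ∎

### C. Growth exponents

Suppose $\tau=O(\log n)$, $p=n^{-a+o(1)}$ and $p^{\tau-1}=n^{-b+o(1)}$ for constants $a,b$. Put $g=1-ra-b$. For $z\ge0$, define
$$\kappa=g+z,\qquad y=1+r(\kappa-a-b),\qquad u=b-z,\qquad h=b-y,$$
$$v=y-r\sum_{i=1}^{r-1}\min\{a,ih\}.$$
We write $\kappa(z)$, $y(z)$, and so on when the argument matters.

Informally, an infected interval of $n^z$ rows infects $n^\kappa$ columns. These infect $n^y$ isolated rows, of which $n^v$ grow into $r$ consecutive infected rows. The cascade should therefore spread if $y>\kappa$ or $v>0$.

**Lemma 2.** *Let $0\le g\le a$. If $y\le\kappa$, then $h\ge0$ and $\kappa\le b$. If $y<\kappa$, then $u>g$, $h>0$ and $\min\{h+a,rh\}>u$.*

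*Proof:* The definitions give
$$\kappa-y=r(u-g)-u,\qquad h=(\kappa-y)+(u-g),\qquad \kappa=b-(u-g).\tag{1}$$
If $y\le\kappa$, then $(r-1)u\ge rg$, so $u\ge g$ and the first claim follows. If $y<\kappa$, then $u>g$ and $h>u-g\ge u-a$. Also $rh>r(u-g)>u$. ∎

## III. Failure and Success of a Cascade

### A. A condition for failure

**Proposition 1.** *Let $2\le\tau=O(\log n)$ and $0\le g\le a$. Suppose $\lambda\le(c+o(1))\log n$ for a constant $c\ge0$ with $y(c)<\kappa(c)$ and $v(c)<0$. Then whp no seed infects all rows.*

*Proof:* We confine local growth between barriers, show that every escape contains an unlikely structure of bounded size, and repeat. The reduction to bounded size follows Aizenman and Lebowitz [12]. Blocking sets also limit one-dimensional growth in [13].

By continuity, choose $z>c$ with $y(z)<\kappa(z)$ and $v(z)<0$. Evaluate $\kappa,y,u,h,v$ at this $z$. By Lemma 2, $c<b\le1$ and
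$$\eta=\min\{z-c,\ u,\ h,\ h+a-u,\ rh-u\}>0.$$
Put $K=\lceil r+r/\eta\rceil$.

*Step 1: Barriers.* Cut time into *slabs* of $\tau+r$ instants. Call a slab *empty* if no column is clear throughout it. Equivalently, no column is observed on all of its last $r+1$ rows. Mark each empty slab independently with probability $1/2$. A slab is then marked with probability $\mu$, where $n^{-c-o(1)}\le\mu\le1/2$.

Form consecutive groups of $\lceil\mu^{-1}\log^2n\rceil$ slabs. Whp every complete group has a marked slab. In every second group, take the first marked slab and call its last $r+1$ rows a *barrier*.

Condition on the barrier positions. The slabs remain independent. Conditioning a slab to be unmarked at most doubles any probability. By Harris's inequality, conditioning it to be marked does not raise the probability that given cells are clear. Hence any $m$ entries involving $w$ cells satisfy
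$$\Pr(\text{all are observed})\le4^mp^w.\tag{2}$$

A *segment* is a maximal interval of rows that contains no whole barrier. Consecutive segments overlap in $r-1$ rows. All segments have length at most $n^{c+o(1)}$, and all but the first and last have length at least $\tau\log^2n$. If $F$ is a union of segments, then:

(∗) No observed run of bounded size contains $r$ rows of $F$ and a row outside $F$.

Indeed, the interval spanned by such a run contains no barrier, so it lies in one segment. That segment is not contained in $F$, so it meets $F$ only in its overlaps with its neighbors. The interval has length $O(\tau)$ and meets at most one overlap, which has only $r-1$ rows.

*Step 2: Certificates.* Let $F$ be a nonempty union of $O(1)$ segments, and let $S$ be a set of $O(1)$ columns. Rows outside $F$ are *new*. We refer to rows and columns as vertices.

A *certificate* for $(F,S)$ is an ordered set $H$ of vertices, with those in $F\cup S$ first. Every other vertex has $r$ earlier *parents* of the opposite kind. The *entries* of $H$ are its parent–child pairs, and its rows are partitioned into *clusters*. We require the following.

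- $H$ has at most $r^2K+1$ new rows. Its last vertex is a new row $t_*$, whose cluster is called $Q$. Every vertex except possibly the new rows of $Q$ has a child.
- Clusters have diameter $O(\tau)$ and mutual distance at least $\tau$. Every cluster other than $Q$ lies in $F$ or consists of fewer than $r$ new rows.
- One of three cases holds.
  - (I) The row $t_*$ is the only new row of $Q$ and lies within $O(\tau)$ of $F$. No run of a column outside $S$ contains both $t_*$ and all parents of that column.
  - (II) $Q$ consists of $r$ new rows.
  - (III) $Q$ consists of fewer than $r$ new rows, and $H$ has more than $K$ new rows.

The size of $H$ and the implied constants depend only on $r$ and $K$.

We claim that if $F\cup S$ infects all rows, then some certificate has all its entries observed. Fix an infection order and a choice of parents. Count each vertex among its own ancestors. Take a new row adjacent to $F$, and call it $t_0$ if it has at most $K$ new rows as ancestors. Otherwise let $t_0$ be the first row with more than $K$ such ancestors. It has at most $r^2$ grandparents, and hence at most $r^2K+1$ such ancestors.

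Split the ancestor rows of $t_0$ into clusters at gaps of at least $\tau$. Call a cluster *pinned* if it comes within distance $\tau$ of $F$. Let $t_*$ be the first new ancestor row that lies in a pinned cluster or is the $r$th infected row of its cluster. If there is none, put $t_*=t_0$. Let $H$ consist of the ancestors of $t_*$ and of the earlier new rows in its cluster, and restrict the clusters to $H$.

If $t_*$ lies in a pinned cluster, (∗) gives case (I). If instead it is the $r$th row of its cluster, we have case (II). Otherwise $t_0$ is not adjacent to $F$, and we have case (III). This proves the claim.

*Step 3: Certificates are unlikely.* Let $w(H)$ count the cells involved in the entries of $H$. We show that, uniformly in $F$ and $S$,
$$\sum_Hp^{w(H)}\le n^{-\eta+o(1)}.\tag{3}$$

Call clusters contained in $F$ *old*. Call the remaining clusters *remote*, except for $Q$ in case (I). There are boundedly many combinatorial shapes of certificate, where the shape records the runs of each column. Given a shape:

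- a column outside $S$ has at most $n$ positions, and a column in $S$ has $O(1)$;
- a remote cluster has $n^{1+o(1)}$ positions, and an old cluster has $n^{c+o(1)}$;
- in case (I), $Q$ has $n^{o(1)}$ positions, since it lies near an end of $F$.

The shape therefore contributes at most $n^{E+o(1)}$, where
$$E=\#\{\text{columns outside }S\}+\#\text{remote}+c\,\#\text{old}-a\,\#\text{entries}-b\,\#\text{runs}.$$

We bound $E$ by a charging argument. "First" and "last" refer to the order of $H$. Give each new row $t$ the quota
$$\omega(t)=\begin{cases}\kappa-a-b,&t\text{ is first in a remote cluster},\\-\min\{a,(r-k)h\},&t\text{ follows }k\ge1\text{ rows of its remote cluster},\\0,&t=t_*\text{ in case (I)}.\end{cases}$$
Since $\kappa-a-b=g-a-u<-a$, the first quota is the smallest.

An old cluster has *value* $c$. A remote cluster of $k$ rows has value $v_k=1+r\sum\omega(t)$, summed over its rows. Thus $v_1=y\le1$, $v_r=v$, and $v_k\le y-r\min\{a,h\}$ for $k\ge2$. Each cluster other than $Q$ hands its value, through its last row, to one child of that row.

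Consider a run of column $j$ that contains a parent of $j$. Its *price* is $b$ minus any value that $j$ receives through it. The possible prices are
$$b=u+z,\qquad b-c=u+z-c,\qquad b-v_k\ge h+r\min\{a,h\}\ \ (k\ge2),\qquad b-v_1=h.$$
The first three are at least $u+\eta$. The last occurs only for a run with a single row. Consequently,
$$\text{runs containing }i\ge1\text{ parents of }j\text{ have total price at least }\min\{u+\eta,ih\}.\tag{4}$$

For each column $j$ and child $t$, define a charge $B(j,t)$. If $j\notin S$ and $t$ is its first child, put
$$B(j,t)=1-(r+1)a-b\,\#\{\text{runs of }j\text{ containing }t\text{ or a parent}\}+\text{values received by }j.$$
For every other pair, put $B(j,t)=-a-b$ if $t$ is first in its run, and $B(j,t)=-a$ otherwise. Each entry and each run is charged once, so
$$E=\sum_{j,t}B(j,t)+\#\text{remote}-\sum_{\text{remote }Q'\ne Q}v_{|Q'|}.\tag{5}$$

Call the first row of each remote cluster *leading*. If there is no remote cluster, call $t_*$ leading. We claim that $B(j,t)\le\omega(t)$, and that $B(j,t)\le\omega(t)-\eta$ when $t$ is leading. There are three cases.

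1. Suppose $j\notin S$, $t$ is its first child, and the run of $t$ contains no parent of $j$. By (4) with $i=r$,
$$B(j,t)\le g-a-u-\eta\le\omega(t)-\eta.$$

2. Suppose $j\notin S$, $t$ is its first child, and the run of $t$ contains a parent. Then $t$ is not first in a remote cluster. Column $j$ receives nothing from the cluster of $t$, whose last row comes after $j$. At least $i$ parents lie in other runs, where $i=r-k$ if $t$ follows $k$ rows of a remote cluster, and $i=1$ if $t=t_*$ in case (I). Hence
$$B(j,t)\le g-a-\min\{u+\eta,ih\}.$$
Since $g\le a$ and $u>g$, this is at most $-\min\{a,ih\}$ and also at most $-\eta$.

3. Consider any other pair. If $t$ is not leading, then $B(j,t)\le-a\le\omega(t)$. If $t$ is first in a remote cluster, it is first in its run, and $B(j,t)=\omega(t)-\kappa\le\omega(t)-\eta$. If $t$ is leading and there is no remote cluster, then $j\in S$ has just one entry, and $B(j,t)=-a-b\le-\eta$.

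Every new row has $r$ parents. Let $L\ge1$ be the number of leading rows. Summing the claim in (5) gives $E\le-\eta L$ in case (I), and $E\le v_{|Q|}-\eta L$ otherwise. In case (II), $v_{|Q|}=v<0$. In case (III), $v_{|Q|}\le1$ and $L\ge K/r$. So $E\le-\eta$ in every case, which proves (3).

*Step 4: All seeds.* Suppose a given seed infects all rows. Let $S_1$ be its set of columns. Let $F_1$ be the union of the first segment and all segments meeting the seed. Given $(F_i,S_i)$, take an observed certificate $H_i$. Form $S_{i+1}$ by adding the columns of $H_i$. Form $F_{i+1}$ by adding all segments within distance $\tau$ of its rows.

Every entry of $H_i$ lies in a column outside $S_i$ or in a row outside $F_i$. The certificates therefore involve disjoint sets of cells. By (2) and (3), a sequence $H_1,\dots,H_J$ of fixed length is observed with probability at most $n^{-J\eta+o(1)}$. Choose $J>(r+1)/\eta$ and sum over the $O(n^r)$ seeds. ∎

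### B. A condition for success

**Proposition 2.** *Let $\tau=O(\log n)$. The first $r$ rows whp infect all rows under either of the following conditions.*

*(i) $a+b<1$ and $y(0)>\kappa(0)>0$.*

*(ii) $g=a$ and $\lambda\ge(c+\epsilon)\log n$, for constants $\epsilon>0$ and $0<c<1$ such that $y(c)>\kappa(c)$ or $v(c)>0$. If $a=0$, assume also that $n\pi\ge\frac54\log n$.*

*Proof:* A *slot* consists of the first $r$ rows of a slab, so the seed is a slot. Entries in different slots are independent. Color the slots $0,1,2$ cyclically, starting with the seed.

Put $\gamma=1/2$ in (i), and $\gamma=\min\{\epsilon,1-c\}/4$ in (ii). Reserve $\gamma n$ columns and divide them into a large fixed number of equal *batches*. A batch is *fresh* until it is used. All counts and probabilities written as powers of $n$ in Steps 1 and 3 are lower bounds, with factors $n^{-o(1)}$ omitted.

Suppose we make $n^x\ge i$ independent trials, each asking for $k$ consecutive observed entries, where $i\le r$. At least $i$ succeed with probability
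$$n^{\,i\min\{0,\ x-ka-b\}}.\tag{6}$$
We combine (6) with the Chernoff bound whenever the resulting expected count is a positive power of $n$.

Say that the cascade reaches *stage $z$* if $n^z$ slots of color $0$ are infected. It starts at stage $0$. At stage $z$ with $\kappa>0$, a fresh batch contains $n^{\min\{1,\kappa\}}$ columns that are observed on a whole infected slot. These columns become infected, and their entries in the other two colors remain unexposed.

*Step 1: Growth through isolated rows.* Suppose $a+b<1$ and we reach a stage with $y>\kappa>0$. Put $f(x)=1+r\min\{0,x-a-b\}$. By (6), $n^x$ infected columns infect the first rows of $n^{f(x)}$ slots of color $1$. These infect $n^{f(f(x))}$ columns of a fresh batch. Continue in this way, alternating colors $1$ and $2$.

The function $f(x)-x$ increases for $x\le a+b$, and $f(\kappa)=y>\kappa$ if $\kappa\le a+b$. So the exponent reaches $1$ after boundedly many steps. Since $1>a+b$, whp every column of the next fresh batch is infected. Whp every row has $r$ observed entries in that batch, so all rows are infected. This proves (i).

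*Step 2: Local growth.* Assume (ii). Divide the rows into *blocks* of length $\lceil n^c\rceil$. A block is *passable* if, for every $r+1$ consecutive rows in it, at least $r$ unreserved columns are observed on all of them. Any $r$ consecutive infected rows in a passable block infect the whole block, one row at a time.

The number of such columns for given rows is binomial with mean at least $(c+3\gamma)\log n$. So a block is impassable with probability at most $n^{-2\gamma}$. Whp the first block is passable, and at most $n^{1-\gamma}$ rows lie outside passable blocks. Condition on the unreserved columns. The cascade reaches stage $c$.

*Step 3: Starting new blocks.* Suppose we reach stage $z\in[c,1]$ with $y\le\kappa$ and $v>0$. By Lemma 2, $h\ge0$ and $\kappa\le b$. Also $y\ge v>0$. Let $m$ count the indices $i\in\{1,\dots,r-1\}$ with $ih<a$.

A fresh batch gives a set $C_0$ of $n^\kappa$ infected columns. These infect the first rows of $n^y$ slots of color $1$, which we call *helpers*. For $i=1,\dots,m$, another fresh batch gives a set $C_i$ of $n^{1-ia-ih}$ columns that are each observed at $i$ helpers. This exponent exceeds $1-ra\ge0$.

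A slot of color $2$ becomes infected if:

- $r$ columns of $C_0$ are observed on its first $r-m$ rows; and
- for each $i=m,\dots,1$, some $r$ columns of $C_i$ are observed on its first $r-i+1$ rows.

Indeed, once the first $r-i$ rows are infected, they and the helpers infect these columns of $C_i$, which infect the next row.

Given the sets $C_i$, these events are independent across slots. Since $(r+1)a+b=1$, (6) shows that each has probability $n$ to the power
$$r\big(\kappa-(r-m)a-b\big)-r\sum_{i=1}^m ih=v-1.$$
Thus each passable block is filled, independently, with probability $n^{\min\{0,c+v-1\}}$. We reach stage $\min\{1,c+v(z)\}$.

The function $y$ has slope $r$ and $h$ is decreasing, so $c+v(z)\ge z+v(c)$. After boundedly many rounds we therefore reach stage $1$ or a stage with $y>\kappa$. If $a>0$, then $a+b<1$, and $y(1)>\kappa(1)$ by (1). Step 1 then finishes the proof.

If $a=0$, then $b=1$ and $v=y=1-r(1-z)\le z=\kappa$ for $z\le1$. We reach stage $1$, and one more round whp fills every passable block. At most $n^{1-\gamma}$ rows remain uninfected.

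*Step 4: The remaining rows when $a=0$.* Here we use the original, unconditioned distribution. Fix a set $A$ of $s\le n^{1-\gamma}$ rows at mutual distance at least $\tau$. Call a column *poor* if it has fewer than $r$ observed entries at distance at least $\tau$ from $A$. This event is independent of the column's entries in $A$. By Lemma 1, its probability $\phi$ satisfies $n\pi\phi\le n^{-2\zeta}$ for a constant $\zeta\in(0,\gamma)$.

Let $Z_A$ count the observed entries that lie in $A$ and in poor columns. Since $s\pi n^\zeta\le1$,
$$\mathbb E\,n^{\zeta Z_A}\le\Big(1+\phi\big((1+\pi n^\zeta)^s-1\big)\Big)^n\le\exp(2n\phi s\pi n^\zeta)\le e^s.$$
With $D=\lceil2/\zeta\rceil$, we get $\Pr(Z_A\ge Ds)\le(e/n^2)^s$. By a union bound, whp $Z_A<D|A|$ for all nonempty such $A$. Since $n\pi\ge\frac54\log n$, whp every row also has at least $D+r$ observed entries.

Suppose some rows are never infected. Let $A$ be a maximal subset of them with mutual distances at least $\tau$. Every row at distance at least $\tau$ from $A$ is infected, so every uninfected column is poor. Each row of $A$ has at least $D$ observed entries in uninfected columns. Hence $Z_A\ge D|A|$, a contradiction. ∎

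## IV. Thresholds under Correlated Erasures

### A. Temporal correlation

For $\tau\ge3$, let $\delta$ be the larger of $1/(r-1)$ and the positive solution $x$ of
$$x+r\sum_{i=1}^{r-1}\min\{1,ix\}=\tau-1.$$
Define
$$c^*=c^*(r,\tau)=\frac{\tau-2-(1+\delta)/r}{\tau+r}.$$
Then $0\le c^*<1$, and $c^*=0$ only for $(r,\tau)=(2,3)$. For $\tau\ge r^2-r+2$, we have $\delta=\tau-1-r(r-1)$, and so
$$c^*=1-\frac1r-\frac2{\tau+r}.$$

**Theorem 1.** *Fix $r\ge2$ and $\epsilon>0$, and let $3\le\tau=O(\log n)$.*

*(a) If $np^{\tau+r}\le(c^*-\epsilon)\log n$, then whp ICMC fails from every seed.*

*(b) If $np^{\tau+r}\ge(c^*+\epsilon)\log n$, then whp either ICMC recovers $M$ from the first $r$ rows or some column has fewer than $r$ observed entries. If $\tau=o(\log n)$, the first alternative holds whp.*

*Proof:* We may take $\epsilon$ small. By passing to subsequences, we may assume that $\tau$ is constant or tends to infinity. The set of infected vertices is monotone in $p$ under the usual coupling. Once all rows are infected, so is every column with $r$ observed entries.

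Let $\tau$ be constant. By monotonicity, assume $\lambda=(c^*\pm\epsilon)\log n$. Then $a=g=1/(\tau+r)$ and $b=(\tau-1)a$. At $z=c$, put $x=h/a=r(\tau-2-c/a)-1$. This decreases in $c$ and equals $\delta$ at $c=c^*$. By (1) and the definition of $v$,
$$\frac{\kappa-y}a=\frac{(r-1)x-1}r,\qquad\frac va=\tau-1-x-r\sum_{i=1}^{r-1}\min\{1,ix\}.$$
For $c<c^*$, both $y<\kappa$ and $v<0$ hold. For $c>c^*$, either $y>\kappa$ or $v>0$ holds. Apply Proposition 1 with $c=c^*-\epsilon$, and Proposition 2 with $c=c^*+\epsilon/2$. In the latter case, a Chernoff bound on every $\tau$th row shows that whp every column has $r$ observed entries.

Now let $\tau\to\infty$, so that $c^*\to1-1/r$. Whenever $\lambda=\Theta(\log n)$, we have $a=g=0$, $b=1$, $\kappa(c)=c$ and $y(c)=v(c)=1-r(1-c)$. Part (a) follows from Proposition 1 after raising $p$ to equality.

For (b), suppose first that $n\pi\ge\frac54\log n$. Lower $p$ until this or the hypothesis becomes an equality. Then $\lambda=\Theta(\log n)$, and Proposition 2 applies. Suppose instead that $n\pi<\frac54\log n$. Then $p\ge p^r=\lambda/(n\pi)\ge2/5$ for large $n$, so $n\pi(1-p)\le\frac34\log n$. By Lemma 1 and the independence of the columns, whp some column is entirely erased.

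Finally, if also $\tau=o(\log n)$, lower $p$ until $\lambda=(c^*+\epsilon)\log n$. Then $p\to0$, so $n\pi(1-p)/\log n\to\infty$. Lemma 1 rules out the second alternative. ∎

For fixed $\tau$ with $c^*>0$, the threshold number of observed entries is therefore
$$(1+o(1))\,n^{1+r/(\tau+r)}\,(c^*\log n)^{\tau/(\tau+r)}.$$
Table I lists some values of the constant.

TABLE I. The constant $c^*(r,\tau)$

| $\tau$ | 3 | 4 | 5 | 6 | 7 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $r=2$ | 0 | 1/6 | 3/14 | 1/4 | 5/18 | 3/10 | 1/2 |
| $r=3$ | 1/12 | 3/14 | 5/16 | 7/18 | 53/120 | 16/33 | 2/3 |

The choice of seed matters. The temporal analysis in [1] starts from $r$ columns. If $n\pi^r\to0$, then $r$ columns fixed in advance whp share no observed row, and the cascade stops at once. Theorem 1 shows that no seed, even one chosen after seeing the erasures, has a lower threshold than the first $r$ rows.

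**Theorem 2.** *Fix $r\ge2$, $\tau\ge1$ and $\epsilon>0$. Put*
$$\alpha=\begin{cases}1/r,&\tau=1,\\2r/(r^2+2r-1),&\tau=2,\\\tau/(\tau+r),&\tau\ge3.\end{cases}$$
*If $\pi\le n^{-\alpha-\epsilon}$, then whp ICMC fails from every seed. If $\pi\ge n^{-\alpha+\epsilon}$, then whp it recovers $M$ from the first $r$ rows.*

*Proof:* By monotonicity, take $p=n^{-a}$ with $a$ close to $\alpha/\tau$. For $\tau\ge3$, Theorem 1 gives everything except failure when $(r,\tau)=(2,3)$. In that case $\kappa(0)-y(0)=10a-2$ and $g=1-4a$. At $a=1/5$ we have $v(0)=-1/5$. So Proposition 1 applies with $c=0$ for $a$ slightly larger.

For $\tau=2$, we have $\kappa(0)-y(0)=(r^2+2r-1)a-r$. At its zero $a=\alpha/2$,
$$y(0)=g=(1-1/r)a,\qquad h(0)=a/r,\qquad v(0)\le g-a<0.$$
For slightly larger $a$, Proposition 1 applies with $c=0$. For slightly smaller $a$, Proposition 2(i) applies, and whp every column has $r$ observed entries.

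The case $\tau=1$ is Theorem 4 below with $d=p=1$, transposed. ∎

The case $\tau=1$ is the bipartite analogue of the exponent in [7], [8]. Since $\alpha$ increases strictly with $\tau$, each increase in burst length saves a power of $n$.

### B. The critical burst length

Let $\rho_r\in(0,1)$ solve $r\rho^r=(r-1)(1-\rho)$, and put $\theta_r=1/\log(1/\rho_r)$.

**Theorem 3.** *Fix $r\ge2$ and $\epsilon,\theta>0$. Let $\tau\sim\theta\log n$, and put $\rho=e^{-1/\theta}$ and*
$$C(\theta)=\max\Big\{\frac1{1-\rho},\ \frac{1-1/r}{\rho^r}\Big\}.$$

*(a) If $n^2\pi\ge(C(\theta)+\epsilon)n\log n$, then whp ICMC recovers $M$ from the first $r$ rows. If $n^2\pi\le(C(\theta)-\epsilon)n\log n$, then whp it fails from every seed.*

*(b) If $\theta>\theta_r$, then for every $p=p(n)$, whp either ICMC recovers $M$ from the first $r$ rows or no method can.*

*(c) If $\theta<\theta_r$, there are values of $p$ at which whp every row and column has at least $r$ observed entries, yet ICMC fails from every seed.*

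*Proof:* Let $n\pi=C\log n$ for a constant $C>0$. Then $p\to\rho$ and $\lambda\sim C\rho^r\log n$. By Lemma 1, whp some column is entirely erased if $C<1/(1-\rho)$. If $C>1/(1-\rho)$, then whp every column has $r$ observed entries, and so does every row because $C>1$. The threshold in Theorem 1 lies at $C=(1-1/r)\rho^{-r}$. With monotonicity, this proves (a).

The first term of $C(\theta)$ increases with $\theta$ and the second decreases. They agree at $\theta_r$. For $\theta\ne\theta_r$, choose $C$ strictly between them. If $\theta<\theta_r$, this $C$ proves (c). If $\theta>\theta_r$, Theorem 1(b) applies when $n\pi\ge C\log n$, and whp some column is entirely erased when $n\pi<C\log n$. This proves (b). ∎

The constant $C(\theta)$ is smallest at $\theta_r$. Shorter bursts leave too many barriers, while longer ones erase whole columns. For $r=2$ we have $\rho_2=1/2$. The best burst length is then asymptotic to $\log_2n$, and the threshold there is $2n\log n$ entries, compared with $n^{3/2+o(1)}$ for independent erasures.

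### C. Channel correlation

Let the columns belong to $n/d$ PMUs, each with $d$ consecutive columns. At each instant, each PMU is independently *up* with probability $q$. If it is up, each of its channels is observed independently with probability $p$. Otherwise all are erased. This is the model of [1, Sec. III-B] with common parameters.

**Theorem 4.** *Fix $r\ge2$, $d\ge1$, $p\in(0,1]$ and $\epsilon>0$. Put*
$$s=\lceil r/d\rceil,\qquad\beta=\frac{r+1}{r(s+1)}.$$
*If $q\le n^{-\beta-\epsilon}$, then whp ICMC fails from every seed. If $q\ge n^{-\beta+\epsilon}$, then whp it recovers $M$ from the first $r$ columns.*

*Proof:* By monotonicity, take $q=n^{-b}$ with $b>0$. Note that $1/r\le\beta\le1/s$ and $\beta<1$.

Let $b>\beta$. Call a PMU *reached* once one of its columns is infected. A PMU that does not meet the seed must be up at $r$ infected rows before it is reached. A row outside the seed needs $s$ reached PMUs to be up.

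If ICMC succeeds, take the first $K$ reached PMUs that do not meet the seed, and $r$ such rows for each. If $R\le rK$ of these rows lie outside the seed, we obtain $rK+sR$ distinct up events. Over all seeds, the expected number of these configurations is $O(n^{r+K+R}q^{rK+sR})$. Its exponent is at most
$$r+K\max\{1-rb,\ 1+r-r(s+1)b\},$$
which is negative for large fixed $K$.

Let $b<\beta$. Divide the rows and the PMUs into boundedly many batches of linear size. Call a PMU infected when all its columns are. We again omit factors $n^{-o(1)}$. The seed meets $s$ PMUs, so it infects $n^{1-sb}$ rows of one batch.

As in (6), $n^x$ infected rows infect $n^{1+r\min\{0,x-b\}}$ PMUs of a fresh batch. Likewise, $n^x$ infected PMUs infect $n^{1+s\min\{0,x-b\}}$ rows of a fresh batch. The first PMU exponent is $x_1=\min\{1,\,1+r-r(s+1)b\}>0$. Each further pair of steps takes $x$ to at least $\min\{1,x_1+rsx\}$.

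The exponent thus reaches $1>b$, after which whp a whole fresh batch of rows is infected. Whp every column has $r$ observed entries in that batch, and every row has $r$ observed entries. So everything is infected. ∎

The threshold is $n^{2-\beta+o(1)}$ entries. It decreases from $n^{2-1/r+o(1)}$ at $d=1$ to $n^{3/2-1/(2r)+o(1)}$ for every fixed $d\ge r$.

## V. Conclusion and Discussions

In both models of [1], correlation can reduce the number of entries that ICMC needs by a power of $n$. Correlation across a bounded number of channels gives a limited gain. Temporal correlation gives more, because a cascade can advance along the time axis and restart beyond its barriers. At burst lengths $\theta\log n$ with $\theta>\theta_r$, this makes ICMC optimal for non-degenerate matrices.

These results agree with the trend observed in [1], but they are asymptotic and concern sparse, noiseless observations. Apart from the obstruction given by poorly observed columns, the lower bounds apply to ICMC only. For $\tau\le2$, for $(r,\tau)=(2,3)$, and for the channel model, we have determined the exponent but not the logarithmic factors. Growing rank and the accumulation of noise along a long cascade are not treated.
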